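# COUPLING BLACK-BOX SUBDOMAIN SOLVERS UNDER A MAXIMUM PRINCIPLE: SUBPOLYNOMIALLY MANY SOLVES AND NO ADJOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many calls to existing subdomain solvers are needed to solve a coupled problem when no matrix entries, geometry, coarse space, or adjoint solvers are available. Suppose that the discrete interface operator is a nonsingular M-matrix, not necessarily symmetric, of order $n$ and with maximum norm condition number at most $K$. We give a randomized algorithm that, with high probability, reaches relative accuracy $\varepsilon$ in $2^{O(\sqrt{\log K})}(\log n)^{O(1)}\log(1/\varepsilon)$ rounds of subdomain solves. The solves need only inverse polynomial accuracy, and the remaining work is at most $n$ times this bound. Unpreconditioned gradient and Krylov methods need a number of rounds proportional to $K$ on the same class. The result extends to linear coupling iterations that are stable in the maximum norm, and its analogue for the Euclidean norm is false. Under additional diagonal dominance and regularity assumptions, we also treat Neumann and Robin solvers and monotone semilinear problems.

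**Key words.** multidisciplinary simulation, domain decomposition, black-box solvers, maximum principle, M-matrices, randomized algorithms, matrix-vector complexity

**AMS subject classifications.** 65N55, 65F10, 65Y20, 65C05, 68W20

## 1. Introduction

In a partitioned simulation, each part of a physical system has its own code, and an integrator passes interface data among the codes until their solutions agree. Often the codes cannot be opened or changed. The integrator may then do only one thing with a code: submit interface data and read the response. Its cost is measured mainly by how often it does so.

Du and Gunzburger [11] studied integrators that minimize the interface mismatch in a Hilbert norm by a gradient method. For a symmetric problem on two subdomains, they obtained a mesh-independent rate when both Dirichlet and Neumann solvers are available. With only one type of solver, their rates depend on the mesh [11, sections 3.4 and 4.2]. They left open the treatment of many subdomains, and also whether the adjoint solves in the gradient can be omitted [11, sections 1.2 and 6.2]. These questions have a common core. *How efficient can an integrator be if it has one forward solver per subdomain and nothing else?*

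The optimization approach has since been developed further; see, e.g., [24]. The usual adjoint-free integrators are Krylov and interface quasi-Newton methods [9, 20]. Without a preconditioner, the worst-case cost of all these methods grows as a power of the condition number. For general matrices no algorithm avoids this [10, 18], and without the transpose even well-conditioned systems can require a number of products proportional to the dimension [10].

The known ways around this barrier need more access or more structure. Spectral coarse spaces [23] use the local matrices. The fast solvers for directed Laplacians and M-matrices [1, 7] use the matrix entries. Interface probing [6] relies on decay away from the diagonal. Hierarchical recovery from products [17, 21] relies on low-rank structure, which is not uniform in the Péclet number, and on symmetry or the adjoint; see also [5]. The closest result known to us is [13], where preconditioners for *symmetric* M-matrices, Laplacians, and their inverses are obtained from polylogarithmically many products with about $n^2$ work.

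We show that a discrete maximum principle alone removes the barrier. Symmetry, sparsity, low rank, and adjoints are not needed, and the integrator's own work is almost linear when the condition number is polynomial in $n$.

After stating the result, we show in section 2 how forward products can sample all rows of a matrix at once. Section 3 builds a multilevel iteration from such samples. Sections 4 and 5 treat Dirichlet solvers and Neumann or Robin solvers. Section 6 gives lower bounds, and section 7 treats semilinear problems.

### 1.1. The model problem

Let $\mathcal Au=f$ be a discrete coupled problem. Its unknowns consist of $n$ interface unknowns, indexed by $\Gamma$, and the interior unknowns of any number of subdomains, indexed by $I$. Interior unknowns of different subdomains are not directly coupled. The matrix $\mathcal A$ is assembled from subdomain matrices $\mathcal A_i$, which may represent different models. Eliminating the interior unknowns gives

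$$
S\lambda=b,\qquad S=\mathcal A_{\Gamma\Gamma}-\mathcal A_{\Gamma I}\mathcal A_{II}^{-1}\mathcal A_{I\Gamma}=\sum_iR_i^TS_iR_i. \tag{1.1}
$$

Here $S_i$ is the discrete Steklov–Poincaré operator of subdomain $i$, and $R_i$ restricts to its $n_i$ interface unknowns.

After its response to zero data is subtracted, a *Dirichlet solver* multiplies by $S_i$. A *Robin solver* multiplies by $(S_i+D_i)^{-1}$, where $D_i\ge0$ is a known diagonal matrix. A *Neumann solver* is the case $D_i=0$. In a *round*, every solver is called at most once, in parallel. Thus a round of Dirichlet solves gives one product with $S$. We regard $b$ as known.

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. A *$\delta$-oracle* for a matrix $A$ receives $x$ and returns $Ax+\xi$ with $\|\xi\|\le\delta\|x\|$. The error may depend arbitrarily on $x$ and on everything that has happened before. The integrator uses exact real arithmetic and can draw uniform random numbers.

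### 1.2. The main result and its features

An *M-matrix* will mean a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse.

**THEOREM 1.1.** *There is an absolute constant $c$ with the following property. Let $n,K\ge2$, $\beta\ge1$, and $0<\varepsilon,p\le1/2$. Let $A$ be an $n\times n$ matrix with $\|A\|\le1$ and $\|A^{-1}\|\le K$ that is known to satisfy a specified one of these conditions:*

(i) *$A$ is an M-matrix, in which case we put $\beta=1$;*

(ii) *$\|e^{-tA}\|\le\beta$ for all $t\ge0$;*

(iii) *$\|e^{-tA^{-1}}\|\le\beta$ for all $t\ge0$.*

*Given these parameters, a vector $b$, and a $\delta$-oracle for $A$ with $\delta\le\varepsilon(nK\beta)^{-c}$, a randomized algorithm returns $x$ such that*

$$
\|x-A^{-1}b\|\le\varepsilon\|A^{-1}b\|
$$

*with probability at least $1-p$. It makes at most*

$$
2^{c\sqrt{\log K}}\,\bigl(\beta\log(nK/p)\bigr)^c\,\log(1/\varepsilon) \tag{1.2}
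$$

*oracle calls and at most $n$ times that many arithmetic operations.*

The bound grows more slowly than every power of $K$. The number and shapes of the subdomains do not otherwise enter. For upwind convection-diffusion with a divergence-free velocity, the number of rounds is therefore subpolynomial simultaneously in the inverse mesh size, the coefficient contrast, and the Péclet number (Corollary 4.2).

The algorithm neither reconstructs $A$ nor imitates the adjoint. Consider the M-matrix $I-\frac12\mathbf 1\pi^T$, where $\pi$ is an unknown positive probability vector. A product reveals only the number $\pi^Tx$, so fewer than $n-1$ products do not determine even the first row.

Two limitations should be stated. The constants in our proof are very large, so this is a complexity result and not yet a practical method. Also, we do not verify the hypotheses for elasticity or for the Navier–Stokes example of [11].

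Several ingredients are borrowed. The sampler in section 2 is a variant of precision sampling [3, 15] with the index decoding of [8], applied to all rows with common random numbers as in [2]. Combining sampled matrices with true residuals goes back to Halton [12] and is used in [22]. Reuse of samples across shifted subproblems is studied in [14], and chains of shifts appear in [1, 13, 16]. Our contribution is a recursion in which the solver for one shift supplies samples of its own resolvent, and these samples reduce the shift by a large factor while only doubling the number of calls.

### 1.3. Notation

Logarithms written $\log$ have base 2. The letter $c$ denotes absolute constants, $\mathbf 1$ is the vector of ones, and inequalities between vectors or matrices are entrywise. We write $A+\sigma$ for $A+\sigma I$.

We use the following standard facts [4]. If $\mathcal A$ is an M-matrix and $D\ge0$ is diagonal, then $\mathcal A+D$, $\mathcal A_{II}$, and $S$ are M-matrices, and

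$$
0\le(\mathcal A+D)^{-1}\le\mathcal A^{-1},\qquad 0\le\mathcal A_{II}^{-1}\le(\mathcal A^{-1})_{II},\qquad S^{-1}=(\mathcal A^{-1})_{\Gamma\Gamma}. \tag{1.3}
$$

An M-matrix is *dominant* if its row sums are nonnegative. This property passes from $\mathcal A$ to $S$, because $S\mathbf 1=(\mathcal A\mathbf 1)_\Gamma-\mathcal A_{\Gamma I}\mathcal A_{II}^{-1}(\mathcal A\mathbf 1)_I$. A dominant M-matrix $S$ is a positive multiple of $I-P$ with $\|P\|\le1$, so $\|e^{-tS}\|\le1$ for $t\ge0$.

We call $A$ *$\beta$-stable* if $A+\sigma$ is invertible for every $\sigma>0$ and

$$
\|\sigma^k(A+\sigma)^{-k}\|\le\beta k\qquad\text{for all }\sigma>0,\ k\ge1. \tag{1.4}
$$

Multiplying $A$ by a positive number preserves this property.

**LEMMA 1.2.** *If $S$ is invertible and $\|e^{-tS}\|\le\beta$ for all $t\ge0$, then $S$ is $\beta$-stable and $S^{-1}$ is $2\beta$-stable.*

*Proof.* For $t>0$, let $R=(I+tS)^{-1}$. Then

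$$
R^{j+1}=\int_0^\infty\frac{s^j}{j!}e^{-s}e^{-stS}\,ds,
$$

so $\|R^{j+1}\|\le\beta$. Taking $t=1/\sigma$ proves the first assertion.

By the binomial theorem, $R(I-R)^j$ is the same integral with $s^j/j!$ replaced by the Laguerre polynomial $L_j(s)$. This polynomial has norm one in $L^2(e^{-s}ds)$, so $\|R(I-R)^j\|\le\beta$. Hence

$$
\|(I-R)^k\|=\Bigl\|I-\sum_{j<k}R(I-R)^j\Bigr\|\le2\beta k.
$$

For $t=\sigma$ we have $I-R=\sigma(S^{-1}+\sigma)^{-1}$. □

## 2. Sampling a matrix by forward products

Let $\|G\|\le1$ and $0<\eta,p\le1/2$. We construct a sparse random matrix that acts almost like $G$ on any one vector chosen beforehand. Define

$$
\varphi(z)=\frac{\operatorname{sign}z}{\ln2}\min\{(|z|-1)_+,1\}.
$$

Both $|\varphi|$ and its Lipschitz constant are at most $3/2$. Since $\int_1^\infty\varphi(z)z^{-2}dz=1$, a uniform random number $u\in(0,1)$ satisfies

$$
\mathbb E\,\varphi(a/u)=a\qquad\text{for }|a|\le1. \tag{2.1}
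$$

Set

$$
\omega=\frac{\eta}{c_1\log^2(n/\eta)},\qquad \ell=1+\ln\frac n{\omega^2},\qquad s=\Bigl\lceil\frac{18\ln(2n/p)}{\omega^2\eta^2}\Bigr\rceil,
$$

where the absolute constant $c_1$ is so large that $35\omega\ell^2\le\eta/2$. Number the coordinates $0,\dots,n-1$, and let $j_1,\dots,j_d$ be the binary digits of $j$, with $d=\lceil\log n\rceil$. One *trial* is defined as follows.

*Step 1.* Draw independent uniform numbers $u_j\in(0,1)$. Put $q_j^0=\omega/\max\{u_j,\omega^2/n\}$ and $q_j^r=(-1)^{j_r}q_j^0$ for $1\le r\le d$.

*Step 2.* Submit $q^0,\dots,q^d$ to the oracle for $G$, obtaining $y^0,\dots,y^d$.

*Step 3.* For each row $i$, let $j(i)$ be the index whose $r$th digit is one exactly when $y_i^ry_i^0<0$. Form the matrix $Y$ whose row $i$ has the single entry $\varphi(y_i^0)$ in column $j(i)$. If $j(i)\ge n$, the row is zero.

Let $\widetilde G$ be the average of $Y/\omega$ over $s$ trials. It has at most $s$ nonzero entries per row. Its construction takes $s(d+1)$ calls and $O(n)$ operations per call.

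**LEMMA 2.1.** *Suppose that the oracle for $G$ has accuracy $\delta\le\omega^3/n$. For every $x$ fixed before the trials,*

$$
\mathbb P\bigl(\|\widetilde Gx-Gx\|>\eta\|x\|\bigr)\le p.
$$

*Proof.* Let $\|x\|=1$, and fix a row $i$ and a trial. Since $\|q^r\|\le n/\omega$, the oracle errors are at most $\omega^2\le1/4$. Put

$$
z_j=G_{ij}q_j^0,\quad a_j=\min\{|z_j|,1\},\quad T=\sum_ja_j,\quad X=\sum_{j\ne k}a_ja_k,\quad W=\sum_j\varphi(z_j)x_j.
$$

We claim that, whatever the oracle errors are,

$$
|(Yx)_i-W|\le30X+2\omega^2. \tag{2.2}
$$

Let $j^*$ maximize $|z_j|$ and let $R=T-a_{j^*}$. Then $X=T^2-\sum_ja_j^2\ge TR$.

If $R\ge1/4$, then $T\ge1/4$, and the left side of (2.2) is at most $\frac32(1+T)\le\frac{15}2T\le30X$.

If $R<1/4$, then $W=\varphi(z_{j^*})x_{j^*}$. Moreover, each $y_i^r$ differs from $G_{ij^*}q^r_{j^*}$ by at most $R+\omega^2<1/2$. If $|z_{j^*}|\le1/2$, both $W$ and $(Yx)_i$ vanish. Otherwise all the signs in Step 3 are correct, so $j(i)=j^*$. In that case $T>1/2$, and the left side of (2.2) is at most $\frac32(R+\omega^2)\le3X+2\omega^2$. This proves (2.2).

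We have $\mathbb Eq_j^0=\omega\ell$, so independence gives $\mathbb EX\le(\mathbb ET)^2\le\omega^2\ell^2$. The truncation in Step 1 affects each coordinate with probability $\omega^2/n$. Hence (2.1) gives $|\mathbb EW-\omega(Gx)_i|\le3\omega^2$.

Now let $U=\min\{3/2,\ W+30X+2\omega^2\}$. This variable depends only on the numbers $u_j$ of the trial, so its copies in different trials are independent. By (2.2), it bounds $(Yx)_i$ from above and lies in $[-3/2,3/2]$. Furthermore,

$$
\mathbb EU\le\omega(Gx)_i+35\omega^2\ell^2\le\omega(Gx)_i+\omega\eta/2.
$$

By Hoeffding's inequality, $(\widetilde Gx)_i>(Gx)_i+\eta$ has probability at most $\exp(-s\omega^2\eta^2/18)\le p/(2n)$. Apply this to $x$ and $-x$ and sum over the rows. □

The lemma does not say that $\|\widetilde G-G\|$ is small. The next section is arranged so that only the estimate for fixed vectors is used.

## 3. A multilevel iteration over shifts

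In this section $A$ is $\beta$-stable, $\|A\|\le1$, and $\|A^{-1}\|\le K$. Fix an integer $B\ge\max\{8,1+\beta\}$ and define

$$
\theta=1-\frac1B,\qquad\sigma_l=B^{8-l},\qquad A_l=A+\sigma_l,\qquad G_l=\sigma_lA_l^{-1}.
$$

The last level is $L=9+\lceil\log K/\log B\rceil$, so that $\sigma_L\le1/(8K)$. A product with any $A_l$ costs one call to the oracle for $A$. Consecutive levels are related by

$$
H_l:=A_{l+1}^{-1}A_l=(I-\theta G_l)^{-1}=I+(B-1)G_{l+1}.
$$

From (1.4) we obtain

$$
\|H_l\|\le B^2,\qquad\|H_l^{-1}\|\le B,\qquad\|A_l^{-1}\|\le B^{l-1}, \tag{3.1}
$$

$$
\sum_{k\ge0}\|(\theta G_l)^k\|\le1+\beta B(B-1)\le B^3. \tag{3.2}
$$

### 3.1. The transfer between levels

A *sample* of $G_l$ is obtained by applying section 2 to $G_l/B$ with $\eta=B^{-13}$ and multiplying the result by $B$. The oracle for $G_l/B$ is supplied in section 3.4. We call a product of a sample $\widetilde G$ with a vector $z$ *accurate* if $\|\widetilde Gz-G_lz\|\le B^{-12}\|z\|$.

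A *transfer operator* $Z$ of level $l$ holds $m=B^3$ samples of $G_l$ and is defined by

$$
z_0=0,\qquad z_{k+1}=y+\theta\widetilde G^{(k)}z_k,\qquad Zy=z_m.
$$

It is linear, and applying it requires no oracle call.

**LEMMA 3.1.** *If all products in the evaluation of $Zy$ are accurate, then $\|Zy-H_ly\|\le B^{-5}\|H_ly\|$.*

*Proof.* Let $z=H_ly$. Then

$$
z_{k+1}-z=\theta G_l(z_k-z)+\theta(\widetilde G^{(k)}-G_l)z_k.
$$

By (3.2),

$$
\|z_k-z\|\le\|(\theta G_l)^k\|\,\|z\|+B^{-9}\max_{j<k}\|z_j\|.
$$

Induction gives $\|z_k\|\le2B^3\|z\|$. Also $\|(\theta G_l)^m\|\le B^4e^{-B^2}\le B^{-6}$. Thus $\|z_m-z\|\le3B^{-6}\|z\|$. □

### 3.2. The cycle

A *cycle* $C_l$ approximates $A_l^{-1}$. We set $C_0(\rho)=\rho/\sigma_0$. A cycle of level $l+1$ consists of two cycles $C_l',C_l''$ and two transfer operators $Z',Z''$ of level $l$, all with their own samples. It acts as follows.

*Step 1.* Compute $x'=Z'C_l'(\rho)$.

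*Step 2.* Compute $\rho'=\rho-A_{l+1}x'$ by one oracle call.

*Step 3.* Return $x'+Z''C_l''(\rho')$.

The recursion has the shape of a multigrid W-cycle. A cycle of level $l$ makes $2^l-1$ calls and contains $2^{l-k}$ transfer operators of each level $k<l$.

**LEMMA 3.2.** *Let $x=A_l^{-1}\rho$. Suppose that, in an execution of $C_l(\rho)$, all sampled products are accurate and all oracle errors have norm at most $\zeta$. Then*

$$
\|C_l(\rho)-x\|\le B^{-8}\|x\|+B^{3l}\zeta,
$$

*and every vector submitted to the oracle has norm at most $B^{2l}\|x\|+B^{5l}\zeta$.*

*Proof.* For $l=0$ the error is $Ax/\sigma_0$, and there are no calls. Assume the lemma for $l$, and let $x=A_{l+1}^{-1}\rho$ and $y=C_l'(\rho)$. Since $A_l^{-1}\rho=H_l^{-1}x$, the induction hypothesis and (3.1) give

$$
\|H_ly-x\|\le B^{-5}\|x\|+B^{3l+2}\zeta.
$$

By Lemma 3.1,

$$
\|x'-x\|\le2\|H_ly-x\|+B^{-5}\|x\|\le B^{-4}\|x\|+2B^{3l+2}\zeta. \tag{3.3}
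$$

Let $\xi$ be the oracle error in Step 2. The exact solution for the computed residual is

$$
\bar x=A_{l+1}^{-1}\rho'=x-x'-A_{l+1}^{-1}\xi,\qquad\|A_{l+1}^{-1}\xi\|\le B^l\zeta.
$$

Estimate (3.3) applies also to $Z''C_l''(\rho')$ and $\bar x$. The error of the output is therefore at most

$$
B^{-4}\|\bar x\|+(2B^{3l+2}+B^l)\zeta\le B^{-8}\|x\|+(4B^{3l+2}+2B^l)\zeta\le B^{-8}\|x\|+B^{3l+3}\zeta.
$$

The exact solutions for the two inner cycles are $H_l^{-1}x$ and $H_l^{-1}\bar x$. Both have norm at most $B(\|x\|+B^{3l+3}\zeta)$. Hence the vectors that these cycles submit have norm at most $B^{2l+1}\|x\|+(B^{5l+4}+B^{5l})\zeta$. The only other submitted vector is $x'$, which is bounded by (3.3). □

### 3.3. From one right-hand side to all

A cycle is likely to work for data fixed in advance. We need a routine that works for all data, including data and oracle errors that depend on its samples.

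Let $J=\lceil\log(8n)\rceil$. A *sweep* of level $l$ consists of $J$ cycles with separate samples, and returns $x_J$, where

$$
x_0=0,\qquad x_j=x_{j-1}+C_l^{(j)}(\rho-A_lx_{j-1}).
$$

It makes $Q=J2^l$ calls and holds fewer than $2QB^3$ samples. Each sample is used exactly once per execution. *The samples are generated one after another, in the order in which they are used.*

**LEMMA 3.3.** *Let each sample be generated under the hypothesis of Lemma 2.1, with failure probability $p'$. Put $E=nQB^{5l}$ and assume $\delta\le10^{-3}E^{-2}$. With probability at least $1-4nQ^2B^3p'$, the resulting sweep satisfies*

$$
\|x_J-A_l^{-1}\rho\|\le\tfrac14\|A_l^{-1}\rho\| \tag{3.4}
$$

*for every $\rho$ and every $\delta$-oracle for $A$.*

*Proof.* Write $\rho=A_lx$. For the moment, regard the oracle errors $\xi_1,\dots,\xi_Q$ as free inputs, and let $\zeta=\max_r\|\xi_r\|$.

Consider an execution in which all sampled products are accurate. The exact solution for the $j$th cycle is within $B^l\zeta$ of $x-x_{j-1}$. Lemma 3.2 gives $\|x-x_j\|\le\frac12\|x-x_{j-1}\|+3B^{3l}\zeta$. Consequently

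$$
\|x-x_j\|\le2^{-j}\|x\|+6B^{3l}\zeta,\qquad\|q\|\le8B^{5l}(\|x\|+\zeta) \tag{3.5}
$$

for every $j$ and every submitted vector $q$.

Next consider the $n(Q+1)$ executions in which $(x,\xi_1,\dots,\xi_Q)$ is a coordinate vector of $\mathbb R^{n(Q+1)}$. They are used only in the analysis. In each of them, the vector multiplied by a given sample is determined by $A$ and the earlier samples. Lemma 2.1 therefore applies conditionally on the past. With the stated probability, all products in all these executions are accurate, and (3.5) holds for each.

Once the samples are fixed, $x-x_J$ and the submitted vectors are linear functions of $(x,\xi_1,\dots,\xi_Q)$. Expanding in coordinate vectors gives, for arbitrary inputs,

$$
\|x-x_J\|\le n2^{-J}\|x\|+6E\zeta,\qquad\|q\|\le8E(\|x\|+\zeta).
$$

In an execution with a $\delta$-oracle, we thus have $\zeta\le8\delta E(\|x\|+\zeta)$, so $\zeta\le16\delta E\|x\|$. The error is at most $(1/8+96\delta E^2)\|x\|\le\|x\|/4$. □

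Higher accuracy comes from iterative refinement.

**LEMMA 3.4.** *Let $\widehat A$ have a $\delta$-oracle, with $\|\widehat A^{-1}\|\le\widehat K$ and $\widehat K\delta\le1/6$. Suppose that a routine $\mathcal R$ satisfies $\|\mathcal R(\rho)-\widehat A^{-1}\rho\|\le\frac12\|\widehat A^{-1}\rho\|$ for every $\rho$. Starting from zero, the iteration $x_{j+1}=x_j+\mathcal R(b-\widehat Ax_j)$ has relative error at most $(3/4)^j+6\widehat K\delta$ after $j$ steps.*

*Proof.* With $x=\widehat A^{-1}b$,

$$
\|x-x_{j+1}\|\le\tfrac12\|x-x_j\|+\tfrac32\widehat K\delta\|x_j\|\le\tfrac34\|x-x_j\|+\tfrac32\widehat K\delta\|x\|.
$$

Summing the geometric series proves the lemma. □

We also need a simple observation. If $0<\sigma\le1/(8K)$, then

$$
\|I-(A+\sigma)^{-1}A\|=\|\sigma(A+\sigma)^{-1}\|\le\tfrac17. \tag{3.6}
$$

A routine with relative error $1/4$ for $A+\sigma$ therefore has relative error at most $\frac17+\frac14\cdot\frac87<\frac12$ for $A$.

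### 3.4. The setup and its cost

The *setup* constructs one sweep for each level $l=0,1,\dots,L$, in this order. The sweep of level zero needs no samples. Once the sweep of level $k$ exists, Lemma 3.4 turns it into an oracle for $G_k/B$. This oracle generates the samples of $G_k$ for all later sweeps.

**THEOREM 3.5.** *Let $A$ be $\beta$-stable, with $\|A\|\le1$ and $\|A^{-1}\|\le K$. Let $B\ge\max\{8,1+\beta\}$ be an integer, let $\Lambda=\log(nKB/p)$, and assume $\delta\le(nKB)^{-c}$. The setup makes at most*

$$
K^{1/\log B}(B\Lambda)^c
$$

*calls and succeeds with probability at least $1-p$. After a successful setup, every system $Ax=b$ can be solved to any relative accuracy $\varepsilon\in[12K\delta,1/2]$ with at most*

$$
cK^{1/\log B}\log n\,\log(1/\varepsilon)
$$

*calls. In each phase, the arithmetic work is at most $n(B\Lambda)^c$ times the bound on the number of calls.*

*Proof.* We have $2^L\le2^{10}K^{1/\log B}$ and $B^L\le B^{10}K$. Hence $Q$ and $E$ are bounded by fixed powers of $nKB$ at all levels. Take $p'=p(nKB)^{-c_2}$ and $\delta_*=(nKB)^{-c_2}$ with $c_2$ a large absolute constant, and assume $\delta\le\delta_*$. Then the failure probabilities in Lemma 3.3 sum to at most $p$, and its condition on $\delta$ holds.

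Suppose that the sweep of level $k$ satisfies (3.4). By (3.1) and Lemma 3.4, $O(\Lambda)$ executions of it apply $A_k^{-1}$ to any vector with relative error at most $7B^L\delta_*$. Since $\|G_k/B\|\le1$, this gives a $7B^L\delta_*$-oracle for $G_k/B$. For large $c_2$, it meets the requirement of Lemma 2.1 with $\eta=B^{-13}$. Induction on the level shows that all the sweeps satisfy (3.4) with probability at least $1-p$.

One sample of $G_k$ takes $(B\Lambda)^c$ executions of the sweep of level $k$, and hence $2^k(B\Lambda)^c$ calls for $A$. The sweep of level $l$ holds $J2^{l-k}B^3$ such samples. The factors $2^k$ cancel, so constructing this sweep costs at most $l2^l(B\Lambda)^c$ calls. Summing over $l\le L=O(\Lambda)$ gives the first bound.

The second bound follows from (3.6) and Lemma 3.4, applied to the sweep of level $L$. Finally, a sweep applies fewer than two transfer operators per call, and each application costs $n(B\Lambda)^c$ operations. □

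Taking $B=\lceil8\beta2^{\sqrt{\log K}}\rceil$ gives $K^{1/\log B}\le2^{\sqrt{\log K}}$. Together with Lemma 1.2, this proves cases (ii) and (iii) of Theorem 1.1.

Another choice is useful when there are many right-hand sides. Fix $\alpha>0$ and take $B=\lceil8\beta K^\alpha\rceil$. The setup then costs $O(K^{c\alpha}(\beta\Lambda)^c)$ calls. Each later solve costs $O(\log n\log(1/\varepsilon))$ calls, with a constant depending only on $\alpha$.

## 4. Domain decomposition algorithms via Dirichlet solvers

Dominant M-matrices satisfy condition (ii) with $\beta=1$. A general M-matrix becomes dominant after a diagonal scaling, which the integrator does not know. We find it by the continuation idea of [1], using forward products only.

*Proof of Theorem 1.1(i).* For $0<\sigma\le2$, call $v$ a *scaling for $\sigma$* if

$$
\tfrac12\mathbf 1\le(A+\sigma)v\le3\cdot\mathbf 1.
$$

By (1.3), $0\le v\le3K\mathbf 1$. The diagonal entries of $A+\sigma$ are at most 3 and its other entries are nonpositive, so also $v\ge\frac16\mathbf 1$.

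With $V=\operatorname{diag}(v)$, the matrix $V^{-1}(A+\sigma)V$ is a dominant M-matrix. Its norm is at most $54K$, and the norm of its inverse is at most $18K^2$. Passing between the two matrices changes errors by factors of at most $18K$. Given a scaling, Theorem 3.5 therefore provides a solver for $A+\sigma$ with relative error $1/(100K^2)$, at a cost of the form (1.2).

The vector $\mathbf 1$ is a scaling for $\sigma=2$. To pass from $\sigma$ to $\sigma/2$, start from $x_0=0$ and use this solver in

$$
x_{k+1}=(A+\sigma)^{-1}\bigl(\mathbf 1+\tfrac\sigma2x_k\bigr).
$$

The fixed point is $x^*=(A+\sigma/2)^{-1}\mathbf 1$. Let $N=\frac\sigma2(A+\sigma)^{-1}\ge0$ and $w=A^{-1}\mathbf 1$. Then

$$
\mathbf 1\le w\le K\mathbf 1,\qquad0\le x^*\le w,\qquad Nw\le w/2.
$$

Thus both $\|N^k\|$ and $\|N^kx^*\|$ are at most $K2^{-k}$. By induction, the exact result of each solve has norm at most $3K$, and

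$$
\|x_k-x^*\|\le K2^{-k}+2K\cdot\frac{3K}{100K^2}.
$$

After $O(\log K)$ steps this is at most $1/8$, and then $x_k$ is a scaling for $\sigma/2$.

After $O(\log K)$ halvings we reach $\sigma\le1/(8K)$, where (3.6) and Lemma 3.4 complete the solve. We divide the failure probability $p$ equally among the $O(\log K)$ setups. □

For the coupled problem, (1.3) shows that $\|S^{-1}\|\le K$ and $\|S\|\le1+K$ whenever $\mathcal A$ is an M-matrix with $\|\mathcal A\|\le1$ and $\|\mathcal A^{-1}\|\le K$. Applying Theorem 1.1 to $S/(1+K)$ gives the following result.

**THEOREM 4.1.** *Let $\mathcal A$ be an M-matrix with $\|\mathcal A\|\le1$ and $\|\mathcal A^{-1}\|\le K$. For any partition, suppose that a round of Dirichlet solves gives a $\delta$-oracle for $S$ with $\delta\le\varepsilon(nK)^{-c}$. Then (1.1) can be solved to relative accuracy $\varepsilon$, with probability at least $1-p$, in*

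$$
2^{c\sqrt{\log K}}\log^c(nK/p)\log(1/\varepsilon)
$$

*rounds and $n$ times that many further operations.*

One more round recovers the interior unknowns. By (1.3), it amplifies the interface error by at most $K$.

### 4.1. Example 1

Consider $-\operatorname{div}(a\nabla u)+\mathbf v\cdot\nabla u+ru=f$ with zero boundary values. Let $\Omega_h$ be any subset of $h\mathbb Z^d\cap(0,1)^d$, where $h\le1/2$, and extend grid functions by zero. The upwind scheme has the matrix

$$
(\mathcal Au)_x=\sum_{y\sim x}\bigl(a_{xy}+h\max\{v_{yx},0\}\bigr)(u_x-u_y)+h^2r_xu_x.
$$

Assume that, for $x\in\Omega_h$ and its grid neighbors $y$,

$$
1\le a_{xy}=a_{yx}\le R,\quad v_{xy}=-v_{yx},\quad|v_{xy}|\le R,\quad\sum_{y\sim x}v_{xy}=0,\quad0\le r_x\le R. \tag{4.1}
$$

Thus $R$ bounds both the contrast and the Péclet number. No smoothness is assumed, and the flow may recirculate.

Inflow equals outflow at each node, so the inequality $2u_xu_y\le u_x^2+u_y^2$ shows that the convective part of $u^T\mathcal Au$ is nonnegative. The discrete Poincaré inequality along grid lines then gives $u^T\mathcal Au\ge h^2\|u\|_2^2$. Hence $\mathcal A$ is a dominant M-matrix with $\|\mathcal A^{-1}\|\le h^{-2-d/2}$ and $\|\mathcal A\|\le(8d+1)R$.

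**COROLLARY 4.2.** *Under (4.1), for every partition of $\Omega_h$ and with Dirichlet solvers as accurate as in Theorem 4.1, the interface problem can be solved to relative accuracy $\varepsilon$, with probability at least $1-h$, in*

$$
2^{c_d\sqrt{\log(R/h)}}\log(1/\varepsilon)
$$

*rounds. The constant $c_d$ depends only on the dimension.*

### 4.2. Example 2

Suppose that the codes are already coupled by some iteration $x\mapsto Px+b$, perhaps with overlap, nonmatching grids, or different models. If the solvers and the grid transfers preserve order, then $P\ge0$. If the iteration also converges for all data, then $I-P$ is an M-matrix and Theorem 1.1(i) applies after normalization.

Signs are unnecessary when the iteration is stable in the maximum norm. If $\|P^k\|\le\beta$ for all $k\ge0$, then the expansion $e^{-t(I-P)}=e^{-t}\sum_kt^kP^k/k!$ gives condition (ii). If also $\|P^\tau\|\le1/2$, then $\|(I-P)^{-1}\|\le2\beta\tau$. We obtain the following acceleration principle.

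**COROLLARY 4.3.** *Suppose that $\|P^k\|\le\beta$ for all $k\ge0$ and $\|P^\tau\|\le1/2$, where $\tau\ge2$. With probability at least $1-p$, the fixed point of $x\mapsto Px+b$ can be computed to relative accuracy $\varepsilon$ from*

$$
2^{c\sqrt{\log\tau}}\bigl(\beta\log(n\tau/p)\bigr)^c\log(1/\varepsilon)
$$

*calls to a $\delta$-oracle for $P$, provided that $\delta\le\varepsilon(n\tau\beta)^{-c}$.*

## 5. Domain decomposition algorithms via Neumann and Robin solvers

A code that accepts only flux data multiplies by the inverse of an M-matrix. Lemma 1.2 allows us to convert it into a Dirichlet solver. Let $\bar n=\sum_in_i$.

**THEOREM 5.1.** *Let $\mathcal A$ be as in Theorem 4.1, and let each subdomain have one solver, of Dirichlet, Neumann, or Robin type. In the last two cases, assume that $\mathcal A_i+D_i$ is a dominant M-matrix of norm at most one whose inverse has norm at most $K$. If the solvers have accuracy $\delta\le(\varepsilon/(\bar nK))^c$, then (1.1) can be solved to relative accuracy $\varepsilon$, with probability at least $1-p$, in*

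$$
2^{c\sqrt{\log K}}\log^c\frac{\bar nK}{\varepsilon p}
$$

*rounds and $\bar n$ times that many further operations.*

*Proof.* For a Neumann or Robin solver, $T_i=S_i+D_i$ is a dominant M-matrix with diagonal entries at most one. Thus $\|T_i\|\le2$, and $\|T_i^{-1}\|\le K$ by (1.3). By Lemma 1.2, $T_i^{-1}/K$ is 2-stable.

Run the setup of Theorem 3.5 for these matrices in parallel, each with failure probability $p/(2\bar n)$. If all setups succeed, we can apply every $T_i$, and hence every $S_i$, to arbitrary vectors. In particular, we can provide the oracle for $S$ required by Theorem 4.1, at a cost per product of the stated form. Apply that theorem with failure probability $p/2$. The product of the two costs has the same form. □

The hypothesis excludes a singular Neumann problem on an interior subdomain. Such a subdomain needs a Robin or Dirichlet solver.

## 6. The role of the norm

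We first record why Theorem 1.1 cannot be obtained from the usual iterations. Let $A$ have ones on the diagonal, entries $-1$ on the first subdiagonal, and zeros elsewhere. This dominant M-matrix describes transport along a streamline that meets the interface $n$ times. Its condition number is $K=2n$, and $A^{-1}e_1=\mathbf 1$.

Suppose that a method forms only linear combinations of $e_1$ and of earlier products with $A$ or $A^T$. After $k$ products, all its vectors are supported in the first $k+1$ coordinates. Its relative error is therefore at least one until $k\ge K/2-1$. This standard argument covers unpreconditioned gradient, Krylov, and Anderson iterations started from zero.

Leaving the Krylov space helps only because of the norm in the hypothesis. In the Euclidean norm, Corollary 4.3 fails for every algorithm. Lower bounds of this type are known [10, 18], and we include a short proof of the version we need.

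**THEOREM 6.1.** *Let $\tau\ge2$ be an integer and $n\ge c\tau^4$. For every randomized algorithm making fewer than $\tau$ exact products with $P$, there is a matrix $P$ with $\|P\|_2=1-1/\tau$ for which the output satisfies*

$$
\|e_1-(I-P)x\|_2\ge\frac1{14\tau}
$$

*with probability at least $1/2$.*

*Proof.* Let $P=\gamma O$, where $\gamma=1-1/\tau$ and $O$ is a uniformly random orthogonal matrix. By averaging, it suffices to treat deterministic algorithms. Count the output as one more query. By orthogonalization, we may assume that the queries $v_1,\dots,v_\tau$ are orthonormal and that $x=Vy$, where $V=[v_1,\dots,v_\tau]$. Put $w_s=Ov_s$ and $W=OV$.

Given the past, $w_s$ is uniform on the unit sphere orthogonal to $w_1,\dots,w_{s-1}$. Its inner products with $e_1,v_1,\dots,v_s$ thus have mean square at most $1/(n-\tau)$. Write $W^TV=H+N$, where $H$ is the strictly upper triangular part. For large $c$, Markov's inequality shows that, with probability at least $1/2$, both $\|N\|_2$ and $\|W^Te_1\|_2$ are at most $\nu=1/(200\tau)$.

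On this event $\|H\|_2\le1+\nu$. Since $H^\tau=0$,

$$
\|(\gamma-H)^{-1}\|_2\le\tau\gamma^{-\tau}(1+\nu)^\tau\le5\tau.
$$

The residual $r=e_1-Vy+\gamma Wy$ satisfies $W^Tr=W^Te_1+(\gamma-H-N)y$. Hence $\|y\|_2\le6\tau(\|r\|_2+\nu)$, and

$$
1\le\|r\|_2+2\|y\|_2\le13\tau\|r\|_2+0.06.
$$

The assertion follows. □

For $n=\lceil c\tau^4\rceil$, these matrices satisfy $\|P^k\|\le\sqrt n$ for all $k$. Their condition numbers and the inverse of the required accuracy are polynomial in $\tau$. Consequently the factor $\beta^c$ in (1.2) cannot be replaced by $\beta^{o(1)}$.

## 7. The case of nonlinear problems

We finally consider

$$
\mathcal Au+\Phi(u)=f,\qquad\Phi(u)_j=\Phi_j(u_j), \tag{7.1}
$$

where each $\Phi_j\in C^2(\mathbb R)$ is nondecreasing. Let $\mathcal A$ be a dominant M-matrix with $\|\mathcal A\|\le1$ and $\|\mathcal A^{-1}\|\le K$. An M-matrix plus a continuous, diagonal, nondecreasing map is a bijection [19]. Thus (7.1) and its subdomain problems have unique solutions. We assume that the solution $u^*$ and the nonlinearity satisfy

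$$
\|u^*\|\le1,\qquad\Phi_j'\le K\quad\text{and}\quad|\Phi_j''|\le\mu\Phi_j'\quad\text{on }[-3,3], \tag{7.2}
$$

with $\mu\ge1$. The last condition holds, for example, for nonnegative multiples of $e^{\mu u}$ and $\sinh\mu u$.

Given interface values $\lambda$, the nonlinear Dirichlet solvers compute the extension $u(\lambda)$ that satisfies the interior equations. They return the interface residual $F(\lambda)$. No linearized or adjoint solver is available.

**THEOREM 7.1.** *Under these assumptions, suppose that a round evaluates $F$ with absolute error at most $(\varepsilon/(nK\mu))^c$. Starting from $\lambda=0$, one can compute $\lambda$ with $\|u(\lambda)-u^*\|\le\varepsilon$, with probability at least $1-p$, in*

$$
\mu\,2^{c\sqrt{\log(K\mu)}}\log^c\frac{nK\mu}{\varepsilon p}
$$

*rounds.*

*Proof.* For diagonal matrices with $|D'|\le D$, the inequality $(\mathcal A+D)\mathbf 1\ge D\mathbf 1$ gives

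$$
\|(\mathcal A+D)^{-1}D'\|\le1. \tag{7.3}
$$

Below, $\bar D\ge0$ denotes the diagonal matrix of difference quotients of $\Phi$ between the two vectors being compared. The difference of two extensions solves the homogeneous interior equations for $\mathcal A+\bar D$. Hence $\|u(\lambda)-u(\lambda')\|\le\|\lambda-\lambda'\|$.

*The continuation path.* Let $\Pi$ be the diagonal projection onto the interface unknowns. For $\sigma\ge0$, let $u_\sigma$ solve (7.1) with $\mathcal A$ replaced by $\mathcal A+\sigma\Pi$. Its interface part $\lambda_\sigma$ solves $F(\lambda)+\sigma\lambda=0$. We have

$$
(\mathcal A+\sigma\Pi+\bar D)(u_\sigma-u_{\sigma'})=(\sigma'-\sigma)\Pi u_{\sigma'}.
$$

By (1.3) and (7.3), it follows for $0\le\sigma'<\sigma$ that

$$
\|u_\sigma-u^*\|\le\min\{1,\sigma K\},\qquad\|u_\sigma\|\le2,\qquad\|u_\sigma-u_{\sigma'}\|\le2(1-\sigma'/\sigma). \tag{7.4}
$$

Also $\sigma\|\lambda_\sigma\|\le\|(\mathcal A+\bar D)(u_\sigma-u^*)\|\le2K$.

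*One Newton step.* Suppose that $\|\lambda-\lambda_\sigma\|\le1/(8\mu)$, and put $u=u(\lambda)$ and $D=\Phi'(u)$. The interior residual of $u$ vanishes. The Newton step for $F(\lambda)+\sigma\lambda=0$ is therefore the interface part of the Newton step for the full shifted system. The error after the latter is

$$
(\mathcal A+\sigma\Pi+D)^{-1}(D-\bar D)(u-u_\sigma).
$$

By (7.2), $|D-\bar D|\le(e^{1/8}-1)D\le D/7$. By (7.3), an exact step reduces the error by a factor of at least seven. If the linear system is solved with relative error $1/4$ and $F$ has error at most $\zeta$, the new error is at most

$$
\tfrac37\|\lambda-\lambda_\sigma\|+2K\zeta. \tag{7.5}
$$

We may assume $2K\zeta\le\varepsilon/(112\mu)$. Then (7.5) is at most $1/(16\mu)$.

*The cost of a step.* Let $S(D)$ be the Schur complement of $\mathcal A+D$. The Jacobian $S(D)+\sigma$ is a dominant M-matrix. For $\sigma\le16K\mu$, its norm is at most $cK\mu$, and its inverse has norm at most $K$.

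For $\|x\|=1$ and $0<t\le1/8$, we have $F(\lambda+tx)-F(\lambda)=tS(\bar D)x$ with $\|\bar D-D\|\le K\mu t$. The resolvent identity and (1.3) give $\|S(\bar D)-S(D)\|\le2K^2\|\bar D-D\|$. Difference quotients thus provide an oracle for the Jacobian with error at most $2K^3\mu t+2\zeta/t$. If $t$ is a suitable inverse power of $nK\mu$, Theorem 1.1 solves the Newton system with relative error $1/4$.

*The number of steps.* Start with $\sigma=16K\mu$, for which $\|\lambda_\sigma\|\le1/(8\mu)$. After each Newton step, multiply $\sigma$ by $1-1/(32\mu)$, or set it to zero if $\sigma\le1/(16K\mu)$. By (7.4), each change moves $\lambda_\sigma$ by at most $1/(16\mu)$. The condition $\|\lambda-\lambda_\sigma\|\le1/(8\mu)$ is therefore preserved.

We reach $\sigma=0$ in $O(\mu\log(K\mu))$ steps. By (7.5), $O(\log(1/\varepsilon))$ further steps give the required accuracy. Dividing $p$ among the steps completes the proof. □

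We do not know whether the factor $2^{c\sqrt{\log K}}$ can be replaced by a power of $\log K$ for nonsymmetric M-matrices with forward products alone. It also remains to determine which couplings of fluid and structure solvers are stable in the maximum norm with a moderate constant. For any linear coupling with such an estimate, Corollary 4.3 applies without changes to the solvers.
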